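\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A least-squares proof of a local trajectory tracking theorem\\ for fully actuated nonlinear systems with disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Vrabel's tracking theorem for $C^k$ control systems, $k\ge2$, with as many inputs as states. The reference state, the reference input and the disturbance are bounded and available to the controller, and the inverse of the input Jacobian grows at most like $\exp[\lambda_*t]$. The feedback is obtained by minimizing a residual over a ball, and one inequality controls its existence, uniqueness and size. Two of the original assumptions are not needed. For small initial errors, any diagonal linear error dynamics with positive decay rate at least $2\lambda_*$ can be imposed, and the factor $2$ cannot be lowered in general.
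\end{abstract}

\section{Introduction and problem formulation}

The object of this paper is the control system
\begin{equation}\label{system}
\dot x=f(x,u,w(t)),\qquad t\ge0,
\end{equation}
with state $x\in\mathbb R^n$, input $u\in\mathbb R^m$ and a measurable disturbance $w(t)\in\mathbb R^p$. The function $f$ is of class $C^k$ in $(x,u)$, $k\ge2$. By this we mean that $f$ and its derivatives in $(x,u)$ up to order $k$ are continuous on $\mathbb R^n\times\mathbb R^m\times\mathbb R^p$ (see Remark~\ref{reading}). Solutions are locally absolutely continuous and satisfy the equation almost everywhere. We fix a desired trajectory $x_d(t)$, which solves \eqref{system} for a measurable input $u_d(t)$.

\section*{Notation and assumptions}

\begin{itemize}
\item $|\cdot|$ -- the Euclidean norm, and $\|\cdot\|$ -- the induced matrix norm;
\item $q=(x,u,w)$ -- an operating point, and $q(t)=(x_d(t),u_d(t),w(t))$;
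\item $F(e,v,q)=f(x+e,u+v,w)-f(x,u,w)$ -- the increment of $f$ at $q$;
\item $J_u$, $J_v$, \dots\ -- Jacobian matrices in the indicated variable;
\item $B_q=J_uf(q)$ -- the input Jacobian, and $B(t)=B_{q(t)}$;
\item $\Delta$ -- a semi-simple Hurwitz matrix in real Jordan form, with eigenvalues $\lambda_1,\dots,\lambda_n$;
\item $\mu=-\max_i\operatorname{Re}\lambda_i>0$ -- its decay rate; as $\Delta$ is normal, $\|\exp[\Delta t]\|=\exp[-\mu t]$ for $t\ge0$.
\end{itemize}

The deviations $e=x-x_d$ and $v=u-u_d$ obey $\dot e=F(e,v,q(t))$. We look for a feedback which turns this equation into $\dot e=\Delta e$, that is, for a zero $v=v^*(e,q)$ of the residual
\[
G(e,v,q)=F(e,v,q)-\Delta e .
\]
If $B(t)$ is invertible, the implicit function theorem supplies such a zero for $e$ in some neighborhood of the origin. This does not settle the problem. The matrix $B(t)$ may degenerate as $t\to\infty$, and the neighborhood might then shrink faster than the error does.

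\section{Analysis of the case $m=n$}

The next statement contains Theorem~1 of \citet{Vrabel}.

\begin{theorem}[The case $m=n$]\label{main}
Suppose that
\begin{itemize}
\item[$(A1)$] $x_d$, $u_d$ and $w$ are bounded on $[0,\infty)$;
\item[$(A2)$] $B(t)$ is invertible for every $t\ge0$;
\item[$(A3)$] $\|B^{-1}(t)\|\le\beta_1\exp[\lambda_*t]$ for every $t\ge0$, with constants $\beta_1>0$ and $\lambda_*\ge0$.
\end{itemize}
Then for every $\Delta$ with $\mu\ge2\lambda_*$ there are a constant $c\in(0,1]$ and a control law $u^*=u_d(t)+v^*(x-x_d(t),q(t))$, defined in the tube
\begin{equation}\label{tube}
|x-x_d(t)|<c^2\exp[-2\lambda_*t],
\end{equation}
with the following properties. The function $v^*(e,q)$ is continuous, and it is $C^k$ in $e$. If $|x(0)-x_d(0)|<c^2$, then the closed-loop solution is unique, exists for all $t\ge0$, and satisfies
\[
x(t)-x_d(t)=\exp[\Delta t]\,\bigl(x(0)-x_d(0)\bigr).
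\]
In particular, $x_d$ is locally exponentially stable. Along these solutions $u^*-u_d$ also tends to zero exponentially.
\end{theorem}

Two comments relate this formulation to the original one.

a) Vrabel states $(A3)$ in the Frobenius norm, which dominates ours. He also assumes a bound $(A4)$ on $B^{-1}(t)J_xf(q(t))$ and a bound $(A5)$ of order $|e|^\alpha$ on a Taylor remainder, and he requires $\mu>2\max\{\lambda_*/\alpha,\lambda_*\}$. His hypotheses therefore imply ours.

b) His feedback, written $v^*(e,w(t))$, is also a small zero of $G$. Like ours, it uses the current values of $w$, $x_d$ and $u_d$; the last two are suppressed in his notation.

The proof in \citet{Vrabel} splits off a Taylor remainder and rewrites $G=0$ as a fixed-point equation. It verifies the hypotheses of a contraction lemma on balls whose radii are chosen by continuity, and estimates the fixed point by means of $(A4)$ and $(A5)$. Finally it has to determine how fast the radii shrink, a step which is only sketched there (see Example~\ref{sharp}). We know of no other published proof.

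The radii could be taken from a quantitative implicit function theorem, such as that of \citet{Holtzman}, or Theorem~3.3 of \citet{Jindal}, which is proved with the mapping degree. This would transfer the work to the cited result, and we use neither of them.

In control design, solving $G=0$ for the input is known as dynamic inversion. \citet{Hovakimyan} do it approximately through fast auxiliary dynamics, and \citet{Novara} invert a discrete-time model by optimization.

Our ingredients are classical too. Finding a zero as an interior minimum of the residual is the device used for the inverse function theorem in \citet[Theorem~2-11]{Spivak}. Allowing inputs of size $s$ for errors of size $s^2$ follows the pattern of the Newton--Kantorovich theorem and of Hensel's lemma. Together they reduce Theorem~\ref{main} to the inequality \eqref{key} below, with no fixed-point map, no separate estimate of the control and no subsequent study of the radii.

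For the regularity of a zero that has already been found, and only for that, we use the ordinary implicit function theorem \citep[Theorem~4.B]{Zeidler}: \emph{if $G$ and $J_vG$ are continuous, $G$ is $C^k$ in $(e,v)$, and $J_vG$ is invertible at a zero of $G$, then a local solution $v=\varphi(e,q)$ of $G=0$, continuous and $C^k$ in $e$, passes through this zero.}

\subsection{Proof of Theorem \ref{main}}

The set $Q=\{q(t):t\ge0\}$ is bounded by $(A1)$. Hence the first and second derivatives of $G$ in $(e,v)$ are bounded for $q\in Q$ and $|e|,|v|\le1$. Since $G(0,0,q)=0$ and $J_vG(0,0,q)=B_q$, there is $M>0$ such that, in this range,
\begin{equation}\label{M}
|G(e,0,q)|\le M|e|,\qquad \|J_vG(e,v,q)-B_q\|\le M(|e|+|v|).
\end{equation}

\emph{The inequality.} Fix $q\in Q$, put
\[
s=s(q)=\min\Bigl\{1,\ \frac1{4M\|B_q^{-1}\|}\Bigr\},
\]
fix $e$ with $|e|<s^2$, and write $g(v)=G(e,v,q)$. We have $|B_qh|\ge4Ms|h|$ for all $h$, whereas $\|J_vg-B_q\|\le2Ms$ on the ball $|v|\le s$, by \eqref{M}. So $J_vg$ is invertible on this ball, and the mean value inequality for $g(v)-B_qv$ gives
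\begin{equation}\label{key}
|g(v)-g(v')|\ge2Ms\,|v-v'|\qquad\text{for }|v|,|v'|\le s.
\end{equation}

\emph{The feedback.} Let $v^*$ minimize $|g|^2$ on the closed ball $|v|\le s$. Then $|g(v^*)|\le|g(0)|\le M|e|$, and \eqref{key} yields
\begin{equation}\label{size}
|v^*|\le\frac{|g(v^*)|+|g(0)|}{2Ms}\le\frac{|e|}{s}<s .
\end{equation}
The minimum is thus interior, so the gradient $2\,J_vg(v^*)^Tg(v^*)$ vanishes. As $J_vg(v^*)$ is invertible, $g(v^*)=0$. By \eqref{key}, $g$ has no other zero in the ball. Since $|v^*|<s$ and $s(q)$ is continuous, this uniqueness forces $v^*(e,q)$ to agree locally with the implicit function $\varphi$. It is therefore continuous, and $C^k$ in $e$. In particular, the resulting input is measurable in $t$.

\emph{The closed loop.} By $(A3)$,
\[
s(q(t))\ge c\exp[-\lambda_*t],\qquad c=\min\Bigl\{1,\ \frac1{4M\beta_1}\Bigr\}.
\]
Hence the feedback is defined throughout the tube \eqref{tube}, where the closed-loop equation is exactly $\dot e=\Delta e$. Let $|e(0)|<c^2$. Because $\mu\ge2\lambda_*$,
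\[
|\exp[\Delta t]e(0)|\le\exp[-\mu t]\,|e(0)|<c^2\exp[-2\lambda_*t]\qquad\text{for all }t\ge0 .
\]
So $\exp[\Delta t]e(0)$ stays in the tube and solves the closed-loop equation. Any solution with the same initial value agrees with it until reaching the boundary of the tube, and hence forever. Finally, \eqref{size} gives $|u^*-u_d|\le c^{-1}\exp[(\lambda_*-\mu)t]\,|e(0)|$, and $\lambda_*-\mu\le-\mu/2<0$. \qed

\begin{example}\label{sharp}
The condition $\mu\ge2\lambda_*$ cannot be relaxed. Take $\lambda_*>0$ and the scalar system
\[
\dot x=w(t)u+u^2,\qquad w(t)=\exp[-\lambda_*t],\qquad x_d=u_d=0 .
\]
Here $B(t)=w(t)$, so $(A1)$--$(A3)$ hold. The equation $w(t)v+v^2=-\mu e$ has a real root exactly when
\[
e\le\frac{\exp[-2\lambda_*t]}{4\mu}.
\]
If $\mu<2\lambda_*$ and $x(0)>0$, then no input produces $x(t)=\exp[-\mu t]x(0)$ for all $t\ge0$.

The example also shows that the radius of admissible errors may have to shrink like $\exp[-2\lambda_*t]$. The last step of the proof in \citet{Vrabel} asserts the slower rate $\exp[-\lambda_*t]$ for this radius. The eigenvalue condition stated there is nevertheless sufficient, by Theorem~\ref{main}.
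\end{example}

\begin{remark}\label{reading}
We have read ``$C^k$ in $(x,u)$'' as including joint continuity of the derivatives. The original proof relies on such uniformity in $w$ when it bounds remainders by means of $(A1)$, and smoothness for each separate $w$ would make the theorem false. Indeed, let $f=w\sin(u/w)$ for $w\ne0$ and $f=0$ for $w=0$, and take $w(t)=\exp[-t^2]$, $x_d=u_d=0$. This $f$ is continuous, independent of $x$ and smooth in $u$ for each $w$. Also $B(t)=1$, so $(A1)$--$(A5)$ hold. Yet $|\dot x|\le\exp[-t^2]$ for every input, which excludes $x(t)=\exp[-\mu t]x(0)$ with $x(0)\ne0$.
\end{remark}

\section{Analysis of the case $m<n$}

\citet{Vrabel} deduces a conditional result for underactuated systems by adding fictitious inputs. We check that the proof above serves this purpose as well.

Assume $(A1)$. Let $L(t)$ be a measurable $n\times(n-m)$ matrix such that $\tilde B(t)=\bigl(B(t)\ \ L(t)\bigr)$ satisfies $(A2)$ and $(A3)$ in place of $B(t)$, and let $\mu\ge2\lambda_*$. The augmented residual is $G(e,v,q)+Lz$, with input $(v,z)\in\mathbb R^n$ and parameter $(q,L)$. The term $Lz$ changes neither left-hand side in \eqref{M}, and boundedness of the parameter was used only to obtain \eqref{M}. The proof of Theorem~\ref{main} therefore applies, even if $L$ is unbounded. It gives a feedback under which the augmented error is $\tilde e(t)=\exp[\Delta t]e(0)$.

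For the original system take a law $\hat v(e,t)$, $C^k$ in $e$ and measurable in $t$, that equals the first $m$ components of this feedback in the half tube $|e|\le\frac12c^2\exp[-2\lambda_*t]$. Multiplication by a smooth cutoff provides such a law on all of $\mathbb R^n$. Let $e(t)$ be the error of \eqref{system} under $u=u_d+\hat v$, and put $E=\tilde e-e$.

\begin{theorem}[The case $m<n$]\label{under}
Under the assumptions of this section, suppose that $E(t)$ is defined for all $t\ge0$ whenever $|e(0)|$ is small enough.
\begin{itemize}
\item[(i)] If for each $\varepsilon>0$ there are $\delta,T>0$ such that $|E(t)|<\varepsilon$ for $t\ge T$ and $|e(0)|<\delta$, then $x_d$ is Lyapunov stable.
\item[(ii)] If $E(t)\to0$ for all small $e(0)$, then $x(t)-x_d(t)\to0$ for the same initial errors. The convergence is exponential if that of $E$ is.
\end{itemize}
\end{theorem}

\begin{proof}
We have $|e(t)|\le\exp[-\mu t]|e(0)|+|E(t)|$. This proves (ii), and in case (i) it gives $|e(t)|<2\varepsilon$ for $t\ge T$ and small $e(0)$. In the half tube, \eqref{size} and the boundedness of the first derivatives of $F$ give $|\dot e|\le C\exp[\lambda_*t]\,|e|$ with a constant $C$. By Gronwall's inequality, a solution with small enough $e(0)$ stays in the half tube and satisfies $|e(t)|<2\varepsilon$ on $[0,T]$ too.
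\end{proof}

The original version of (ii) speaks of asymptotic (exponential) stability, a phrase explained in Theorem~1 of \citet{Vrabel} as convergence of all small initial errors to zero. We have proved it in that sense only. An exponential rate does not follow from $E\to0$. For $\dot x_1=-x_1/(1+t)$, $\dot x_2=u$, with zero reference, diagonal $\Delta$ and $L=(1,0)^T$, one has $E\to0$ but $x_1(t)=x_1(0)/(1+t)$.

\section{Conclusions}

For $m=n$ and under $(A1)$--$(A3)$, the tracking feedback is the least-squares input on a ball of radius $s$, and it imposes the dynamics $\dot e=\Delta e$ exactly for errors smaller than $s^2$. Since $s$ decays no faster than $\exp[-\lambda_*t]$, an error decay rate of $2\lambda_*$ is enough, and Example~\ref{sharp} shows that in general no smaller rate can be prescribed. For $m<n$ the conclusion remains conditional on the behavior of $E$, as in the original work.

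\begin{thebibliography}{9}

\bibitem[Holtzman(1970)]{Holtzman}
Holtzman, J. M. (1970). Explicit $\epsilon$ and $\delta$ for the implicit function theorem. \emph{SIAM Review}, 12(2), 284--286.

\bibitem[Hovakimyan et al.(2007)]{Hovakimyan}
Hovakimyan, N., Lavretsky, E., \& Sasane, A. (2007). Dynamic inversion for nonaffine-in-control systems via time-scale separation. \emph{Journal of Dynamical and Control Systems}, 13(4), 451--465.

\bibitem[Jindal et al.(2022)]{Jindal}
Jindal, A., Chatterjee, D., \& Banavar, R. (2022). Estimates on the size of the domain of the implicit function theorem: A mapping degree based approach. arXiv:2205.12661.

\bibitem[Novara and Milanese(2014)]{Novara}
Novara, C., \& Milanese, M. (2014). Control of nonlinear systems: A model inversion approach. arXiv:1407.1069.

\bibitem[Spivak(1965)]{Spivak}
Spivak, M. (1965). \emph{Calculus on Manifolds}. New York: W. A. Benjamin.

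\bibitem[Vrabel(2019)]{Vrabel}
Vrabel, R. (2019). Stabilisation and state trajectory tracking problem for nonlinear control systems in the presence of disturbances. \emph{International Journal of Control}, 92(3), 540--548. Statements are cited from arXiv:1709.02669.

\bibitem[Zeidler(1986)]{Zeidler}
Zeidler, E. (1986). \emph{Nonlinear Functional Analysis and its Applications I: Fixed-Point Theorems}. New York: Springer.

\end{thebibliography}

\end{document}
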